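# A max-flow min-cut theorem for the cost of MDO architectures without the coupled adjoint

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how many discipline evaluations a multidisciplinary design optimization (MDO) architecture needs when the coupled adjoint is missing. Arbitrary feedback loops are allowed, provided that the multidisciplinary analysis is a contraction and that the Jacobians are bounded and Lipschitz. An evaluation returns some Jacobian columns exactly. It returns the others, those of the undifferentiated inputs, up to an error that is bounded by $\kappa\le1$ and $\kappa$-Lipschitz. Let $c_i$ be the least number of scalar variables that separate the design variables from the undifferentiated inputs of discipline $i$ in the coupling graph. A new architecture, MDF-SR, returns an $\varepsilon$-stationary design with probability at least $1/2$ after $O((1+\kappa c_i)\varepsilon^{-2})$ evaluations of discipline $i$. This holds for all $i$ at once, with a constant that depends only on the contraction factor. Conversely, every architecture, even a randomized one, needs this many evaluations in the worst case, up to a factor that depends on the contraction factor and the number of disciplines. The lower bound assumes that $\varepsilon$ is small compared with $\kappa$, and that the cut $d_i$ separating the design variables from all inputs of the discipline is at least of order $\varepsilon^{-4}\log(1/\varepsilon)$. For a fixed graph with all $d_i\ge1$, global optimization over a box is shown to cost $\Theta(\varepsilon^{-d_i/2})$ evaluations. Only evaluations are counted, and arithmetic is exact.

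**Keywords:** Multidisciplinary Optimization (MDO), Coupled adjoint, Oracle complexity, Minimum cut, Finite differences

## 1 Introduction

Multidisciplinary Optimization (**MDO**) deals with systems that are simulated by several codes, called disciplines, which read each other's outputs. An architecture prescribes how these codes are run and how their results are combined [4, 16]. The reference is the Multidisciplinary Feasible (**MDF**) architecture. It eliminates the outputs $y$ through a multidisciplinary analysis (**MDA**) $y=\Psi(x)$ and solves

$$\min_{x\in\mathcal X}\ F(x)=\omega(x,\Psi(x)).\tag{$\mathcal P$}$$

With the coupled adjoint, a gradient of $F$ costs about as much as an MDA, whatever the dimension of $x$. In practice, however, a discipline often differentiates its outputs only with respect to its own variables. There are two classical remedies [15, 19]. Differencing the whole MDA multiplies the cost by the number of design variables. Differencing each discipline multiplies it by the size of the interface.

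Distributed architectures are in part an attempt to avoid both factors, but their convergence is delicate [1, 16]. David, Gallard and Rondepierre [6] recently proposed a bi-level architecture based on block coordinate descent, in which cross-derivatives may come from surrogates. Their local convergence analysis assumes unique block minimizers and a first order separability (FOS) condition, under which certain cross-derivatives vanish. They ask what remains true when such terms are only small. They also observe on a benchmark that the number of discipline calls barely grows with the size of the problem. Behind both points lies one question: *what does a missing coupled adjoint cost the best possible architecture?*

The main contribution of this paper is an answer in terms of the coupling graph. Suppose that the MDA is a contraction, that the Jacobians are bounded and Lipschitz, and that the missing part of the Jacobian has size and Lipschitz constant at most $\kappa$. Let $c_i$ be the minimum cut between the design variables and the undifferentiated inputs of discipline $i$. For a fixed contraction factor and a fixed number of disciplines, the worst-case number of calls to discipline $i$ needed for $\varepsilon$-stationarity is

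$$\Theta\big((1+\kappa c_i)\,\varepsilon^{-2}\big).\tag{1}$$

One architecture attains this bound for all disciplines together, without FOS (Theorem 3.1). The matching lower bound holds when $\varepsilon$ is small compared with $\kappa$ and polynomially many design variables reach the discipline along disjoint paths (Theorem 4.1). When $\varepsilon$ is large compared with $\kappa$, the term $\kappa c_i$ disappears.

It is known that cuts bound the rank of a Jacobian or of a transfer matrix [10, 20]. This fact underlies interface contraction in automatic differentiation [12] and the identifiability of linear networks [11]. It does not give (1), for two reasons. First, in a feedback loop the directions that matter for a discipline depend on the unknown Jacobians, including its own, and each sweep of the linearized MDA creates new directions. Second, an optimizer can reuse past information, so the cost of one derivative does not bound the cost of optimization from below.

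Lower bounds are known for first-order nonconvex minimization [3] and for linear systems without the transpose [7]. They have also been studied for derivative-free nonconvex minimization [21] and for convex problems with mixed oracles [8]. Acyclic networks of black boxes are treated in [22] by Bayesian optimization. We know of no earlier matching bounds for the optimization of coupled systems with feedback.

The paper is organized as follows. Section 2 defines the model and the cut numbers. Section 3 presents the architecture and proves the upper bound. Section 4 proves the lower bound. Section 5 computes the cut numbers of two typical graphs and treats global optimization.

## 2 From MDF to a cut problem

### 2.1 Multidisciplinary optimization framework

The vector $x\in\mathbb R^n$ gathers the shared and local design variables. The vector $y\in\mathbb R^m$ gathers all disciplinary outputs. The scalar components of $z=(x,y)$ are called *variables*. Discipline $i\in\{1,\dots,p\}$ reads a set $I_i$ of variables and writes a nonempty set $O_i$, and the sets $O_i$ partition the outputs. The equations

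$$y_{O_i}=\phi_i(z_{I_i}),\qquad i=1,\dots,p,$$

are written $y=\Phi(x,y)$. Norms are Euclidean for vectors and spectral for matrices.

**Definition 2.1 (Call).** Each discipline has a set $U_i\subset I_i$ of *undifferentiated inputs*. A call to discipline $i$ at any point $u$ returns $\phi_i(u)$ and a matrix $P_i(u)$, which equals $\phi_i'(u)$ in the columns outside $U_i$. The matrices $P_i$ are assembled into $P(z)$. The *missing Jacobian* is $M(z)=\Phi'(z)-P(z)$, and it is supported on the blocks $O_i\times U_i$.

The columns $U_i$ of $P_i$ may come from a surrogate, or they may simply be zero.

**Definition 2.2 (Admissible problem).** Let $\rho\in(0,1)$ and $\kappa\in(0,1]$. A problem is *admissible* if:

1. $\|\partial_x\Phi\|\le1$ and $\|\partial_y\Phi\|\le\rho$ everywhere, and $\Phi'$ is 1-Lipschitz;
2. $\|M\|\le\kappa$ everywhere, and $M$ is $\kappa$-Lipschitz;
3. $\omega$ is convex and 1-Lipschitz, and $\mathcal X$ is closed and convex;
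4. the initial point satisfies $x^0\in\mathcal X$, $|y^0-\Psi(x^0)|\le1$ and $F(x^0)-\inf_{\mathcal X}F\le1$.

An *architecture* is any procedure, possibly randomized, that knows $I_i,O_i,U_i,\rho,\kappa,\omega,\mathcal X,z^0$ and learns about $\Phi$ only through calls. Calls made inside MDAs and sub-optimizations are counted, and all other computation is free. Monolithic, distributed and surrogate-based methods all fit this definition.

Nonlinear objectives $f$ and constraints $G_j\le0$ are treated as outputs. One then takes $\omega$ proportional to the exact penalty function $f+\Lambda\max(0,G_1,G_2,\dots)$. Progress is measured by

$$\chi(x)=F(x)-\min_{x'\in\mathcal X}\Big\{\omega\big(x',\Psi(x)+\Psi'(x)(x'-x)\big)+\tfrac12|x'-x|^2\Big\},$$

and $x$ is *$\varepsilon$-stationary* if $\chi(x)\le\varepsilon^2/2$. For the penalty function, a feasible point with $\chi=0$ is a Karush-Kuhn-Tucker point. If $\omega$ is a single output and $\mathcal X=\mathbb R^n$, then $\varepsilon$-stationarity means $|\nabla F(x)|\le\varepsilon$.

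In Sections 2 and 3, $C$ denotes constants that depend only on $\rho$. For a matrix $J=[B\ A]$ with $\|A\|<1$, put $S(J)=(I-A)^{-1}B$. Let $J_*(x)=\Phi'(x,\Psi(x))$ and $Z(x)=\binom{I}{\Psi'(x)}$. Then $\Psi'(x)=S(J_*(x))=J_*(x)Z(x)$, and therefore

$$(I-A)\big(S(J)-\Psi'(x)\big)=\big(J-J_*(x)\big)Z(x).\tag{2}$$

In particular $\|Z\|\le C$. Taking $J=J_*(x')$ in (2) shows that $Z$ is $C$-Lipschitz.

### 2.2 Cut numbers of the coupling graph

The *coupling graph* has one vertex per variable, and an arc from every element of $I_i$ to every element of $O_i$. Paths of length zero are allowed.

**Definition 2.3 (Cut numbers).** A *cut* for a set $W$ of variables is a set of variables that meets every path from a design variable to $W$. We denote by $c_i$ the least size of a cut for $U_i$, and by $d_i$ the least size of a cut for $I_i$.

Thus $c_i\le\min(n,|U_i|,d_i)$. A set is *linked* if it is the set of endpoints of vertex-disjoint paths that start at design variables. We use the following classical result.

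**Theorem 2.1 (Menger [17], Perfect [18]).** The largest size of a linked subset of $W$ equals the least size of a cut for $W$. Every linked subset of $W$ is contained in a linked subset of $W$ of that size.

A *model* is a matrix $J=[B\ A]$ that is supported on the blocks $O_i\times I_i$ and satisfies $\|B\|\le1$ and $\|A\|\le\rho$.

**Proposition 2.1.** Let $\mathcal C$ be a cut for $W$. Let $\mathcal H$ be the set of variables from which $W$ can be reached by a path disjoint from $\mathcal C$. Then $\mathcal H$ contains only outputs, $W\subset\mathcal H\cup\mathcal C$, and every arc that ends in $\mathcal H$ starts in $\mathcal H\cup\mathcal C$. Moreover:

1. for any model $J$, the rows of $Z=\binom I{S(J)}$ satisfy $Z_{\mathcal H}=(I-J_{\mathcal{HH}})^{-1}J_{\mathcal{HC}}Z_{\mathcal C}$, so that $\operatorname{rank}Z_W\le|\mathcal C|$;
2. any two equilibria $z=(x,\Psi(x))$ and $z'=(x',\Psi(x'))$ satisfy $|z_W-z'_W|\le C|z_{\mathcal C}-z'_{\mathcal C}|$.

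*Proof.* The first three claims follow from the definitions. The rows $\mathcal H$ of $S(J)=JZ$ then read $Z_{\mathcal H}=J_{\mathcal{HH}}Z_{\mathcal H}+J_{\mathcal{HC}}Z_{\mathcal C}$. Since $\|J_{\mathcal{HH}}\|\le\rho$, item 1 follows. Likewise $\Phi_{\mathcal H}$ depends only on $z_{\mathcal H\cup\mathcal C}$. Hence $|z_{\mathcal H}-z'_{\mathcal H}|\le\rho|z_{\mathcal H}-z'_{\mathcal H}|+\sqrt2\,|z_{\mathcal C}-z'_{\mathcal C}|$, which gives item 2. $\square$

## 3 An architecture whose cost follows the cuts

### 3.1 The MDF-SR algorithm

By Proposition 2.1, only $c_i$ directions of $\mathbb R^{U_i}$ matter at equilibrium, but these directions are unknown. Jacobi sweeps on the linearized MDA approach them. However, the iterates are not equilibrium sensitivities of any model, so their rank at the inputs of a discipline can grow with each sweep.

The remedy is a *structured restart*. After a fixed number of sweeps, the measurements are fitted by a model, and the next sweeps start from the exact sensitivity of that model. This brings the rank at every discipline back to at most $c_i$ while keeping the accuracy gained. No cut is ever computed. The resulting architecture is referred to as MDF-SR (MDF with Structured Restarts).

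The parameters are integers $k$ and $N$, a proximal weight $L\ge1$ and a tolerance $\eta\le(1-\rho)/2$. Put

$$\bar\rho=\frac{1+\rho}2,\qquad q=\bar\rho^{\,k},\qquad \tau=\lceil1/\kappa\rceil,\qquad \alpha=\frac{\eta}{\sqrt{1+\sum_i|U_i|}}.$$

> **Algorithm 1: Refresh**
>
> **Data:** a point $z$, the answers of all disciplines at $u_i=z_{I_i}$, a matrix $S_0$.
>
> Each discipline starts with an empty orthonormal family in $\mathbb R^{U_i}$. For $s=0,\dots,k$:
> 1. Set $Z_s=\binom I{S_s}$.
> 2. Each discipline extends its family minimally, so that its span contains the range of $(Z_s)_{U_i}$.
> 3. For each new vector $e$, it spends one call to measure $\widetilde M_ie:=\big(\phi_i(u_i+\alpha e)-\phi_i(u_i)\big)/\alpha-P_i(u_i)e$.
> 4. Set $S_{s+1}=P(z)Z_s+\widetilde MZ_s$.
>
> **Result:** $(\bar Z,\bar Y)=(Z_k,\widetilde MZ_k)$.

Here $\widetilde M$ is assembled from the blocks $\widetilde M_i$, placed at $O_i\times U_i$. The algorithm uses $\widetilde M_i$ only on the span of the probed vectors. For the analysis, we define it to agree with the corresponding block of $M(z)$ on the orthogonal complement of the final span.

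> **Algorithm 2: MDF-SR**
>
> Set $(\bar Z,\bar Y)=(0,0)$. For $t=0,\dots,N-1$:
> 1. Call every discipline at $z^t=(x^t,y^t)$.
> 2. *Fit.* Choose $\widehat M^t$ minimizing $\|\widehat M\bar Z-\bar Y\|$ over the matrices $\widehat M$ supported on the blocks $O_i\times U_i$ such that $\|\widehat M\|\le\kappa$ and $P(z^t)+\widehat M$ is a model. Set $S^t=S(P(z^t)+\widehat M^t)$.
> 3. *Refresh.* If $\tau$ divides $t$, replace $(\bar Z,\bar Y)$ by the result of Algorithm 1 at $z^t$, with $S_0=S^t$.
> 4. *Step.* With $m_t(x)=\omega(x,y^t+S^t(x-x^t))$, let $x^{t+1}$ minimize $m_t(x)+\frac L2|x-x^t|^2$ over $\mathcal X$.
> 5. *MDA.* Obtain $y^{t+1}$ by $k$ sweeps $y\leftarrow\Phi(x^{t+1},y)$, started from $y^t+S^t(x^{t+1}-x^t)$.
>
> **Result:** one of $x^0,\dots,x^{N-1}$, drawn uniformly.

The fit is a semidefinite program and needs no call. It is feasible because $M(z^t)$ is a candidate. Step 4 is the prox-linear step [9]. Warm-started tracking of states and sensitivities is standard [10, 13], and skipping the refresh of a slowly varying term is the idea behind gradient sliding [14].

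### 3.2 Convergence analysis of the MDF-SR algorithm

**Proposition 3.1.** Run Algorithm 1 at $z=(x,y)$ with $S_0=S(J)$ for some model $J$. Let $\bar e=\min(1,|y-\Psi(x)|)$. Then discipline $i$ is called at most $2(k+1)c_i$ times. Moreover, with $C$ independent of $k$,

$$\|\bar Z\|\le C,\qquad\|\bar Y-M(z)\bar Z\|\le C\eta,\qquad\|\bar Z-Z(x)\|\le q\|S_0-\Psi'(x)\|+C(\bar e+\eta).\tag{3}$$

*Proof.* Each difference quotient has error at most $\alpha/2$, and the probes of each discipline are orthonormal. The Frobenius norm therefore gives $\|\widetilde M-M(z)\|\le\eta$. Put $\widetilde J=P(z)+\widetilde M=[\widetilde B\ \widetilde A]$. This matrix is supported on the blocks $O_i\times I_i$, it satisfies $\|\widetilde A\|\le\bar\rho$, and $S_{s+1}=\widetilde JZ_s$. Hence

$$S_{s+1}-\Psi'(x)=\widetilde A\big(S_s-\Psi'(x)\big)+\big(\widetilde J-J_*(x)\big)Z(x).$$

Since $\Phi'$ is bounded and Lipschitz, $\|\widetilde J-J_*(x)\|\le C\bar e+\eta$. Iterating gives the third bound of (3). The first follows because $\|S_0\|\le C$, and the second follows from the first.

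Now take a minimum cut $\mathcal C$ for $U_i$, and let $\mathcal H$ be as in Proposition 2.1. Then $(Z_0)_{\mathcal H}=K(Z_0)_{\mathcal C}$ for a matrix $K$ with $c_i$ columns. Furthermore,

$$(Z_{s+1})_{\mathcal H}=\widetilde J_{\mathcal{HH}}(Z_s)_{\mathcal H}+\widetilde J_{\mathcal{HC}}(Z_s)_{\mathcal C}.$$

By induction, the columns of $(Z_0)_{\mathcal H},\dots,(Z_k)_{\mathcal H}$ lie in the span of the columns of

$$\widetilde J_{\mathcal{HH}}^{\,s}K\quad(0\le s\le k)\qquad\text{and}\qquad\widetilde J_{\mathcal{HH}}^{\,s}\widetilde J_{\mathcal{HC}}\quad(0\le s<k).$$

This span has dimension at most $(2k+1)c_i$. The coordinates in $\mathcal C$ add at most $c_i$ dimensions. Since $U_i\subset\mathcal H\cup\mathcal C$, there are at most $2(k+1)c_i$ probes. $\square$

We can now state the first half of the main result.

**Theorem 3.1.** For each $\rho\in(0,1)$ there is a constant $C$ with the following property. For every coupling graph and all $\kappa,\varepsilon\in(0,1]$, MDF-SR can be tuned so that, on every admissible problem, it returns an $\varepsilon$-stationary design with probability at least $1/2$ and calls each discipline $i$ at most

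$$C(1+\kappa c_i)\,\varepsilon^{-2}$$

times. If $\varepsilon\ge C\kappa$, the tuning omits the refreshes, and each discipline is called at most $C\varepsilon^{-2}$ times.

*Proof.* Put

$$e_t=|y^t-\Psi(x^t)|,\qquad \bar e_t=\min(1,e_t),\qquad E_t=\|S^t-\Psi'(x^t)\|,$$

and let $r_t=e_t+E_t^2$ and $\delta_t=|x^{t+1}-x^t|$. Sums run over $0\le t<N$. Until $k$ and $L$ are fixed, no constant depends on them.

*1st step: Error of the fitted sensitivity.* Apply (2) to $J=P(z^t)+\widehat M^t=\Phi'(z^t)+\widehat M^t-M(z^t)$. This gives

$$E_t\le C\bar e_t+C\big\|(\widehat M^t-M(z^t))Z(x^t)\big\|.\tag{4}$$

In particular, $E_t\le C(\bar e_t+\kappa)$ for all $t$.

For $t\ge1$, let $t'<t$ be the time of the last refresh before iteration $t$, and let $(\bar Z,\bar Y)$ be its result. Since $M(z^t)$ is a candidate in the fit,

$$\big\|(\widehat M^t-M(z^t))Z(x^t)\big\|\le2\kappa\|Z(x^t)-\bar Z\|+2\|M(z^t)\bar Z-\bar Y\|.$$

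Passing through the equilibria at $x^t$ and $x^{t'}$ shows that

$$\|M(z^t)-M(z^{t'})\|\le C\kappa\big(\bar e_t+|x^t-x^{t'}|+\bar e_{t'}\big).$$

Together with (3) and the Lipschitz continuity of $Z$, these bounds yield

$$E_t\le C\Big(\bar e_t+\eta+\kappa\big(qE_{t'}+\bar e_{t'}+|x^t-x^{t'}|\big)\Big).\tag{5}$$

*2nd step: Summing the errors.* Each $t'$ serves at most $\tau\le2/\kappa$ values of $t$. Also $|x^t-x^{t'}|^2\le\tau\sum_{t'\le s<t}\delta_s^2$, $\bar e_t^2\le e_t$ and $E_0\le C$. Squaring and summing (5) therefore gives

$$\sum E_t^2\le C\Big(1+N\eta^2+\sum e_t+q^2\sum E_t^2+\sum\delta_t^2\Big).\tag{6}$$

The starting point of step 5 satisfies

$$\big|\Psi(x^{t+1})-y^t-S^t(x^{t+1}-x^t)\big|\le e_t+E_t\delta_t+C\delta_t^2\le r_t+C\delta_t^2.\tag{7}$$

Hence $e_{t+1}\le q(r_t+C\delta_t^2)$, and $\sum e_t\le1+q\sum r_t+C\sum\delta_t^2$. Combining this with (6), we get

$$\sum r_t\le C\Big(1+N\eta^2+\sum\delta_t^2\Big)+Cq\sum r_t.$$

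Fix $k$ so that $Cq\le1/2$ in this inequality. Then

$$\sum r_t\le C\Big(1+N\eta^2+\sum\delta_t^2\Big).\tag{8}$$

If the refreshes are omitted, the same argument applies with $E_t\le C(\bar e_t+\kappa)$ in place of (5). It gives (8) with $\kappa$ in place of $\eta$.

*3rd step: Descent.* Let $\theta_t=m_t(x^t)-m_t(x^{t+1})-\frac L2\delta_t^2\ge0$. Since $\omega$ is 1-Lipschitz, (7) gives

$$F(x^{t+1})\le F(x^t)-\theta_t-\tfrac L2\delta_t^2+2r_t+C\delta_t^2.$$

Summing and using (8), we obtain $\sum\theta_t+\frac L2\sum\delta_t^2\le C_1(1+N\eta^2+\sum\delta_t^2)$, where $C_1$ depends only on $\rho$. Fix $L=2C_1+2$. Then $\sum\theta_t$ and $\sum\delta_t^2$ are at most $C(1+N\eta^2)$. By (8), so is $\sum r_t$.

*4th step: Stationarity and number of calls.* Let $\ell(x)=\omega(x,\Psi(x^t)+\Psi'(x^t)(x-x^t))$. For $x\in\mathcal X$ we have $\ell(x)\ge m_t(x)-e_t-E_t|x-x^t|$. Hence

$$\ell(x)+L|x-x^t|^2\ge m_t(x)+\tfrac L2|x-x^t|^2-r_t\ge F(x^t)-\theta_t-2r_t.$$

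Apply this at $x=x^t+(x'-x^t)/(2L)$, for any $x'\in\mathcal X$, and use the convexity of $\ell$. The result is $\chi(x^t)\le2L(\theta_t+2r_t)$. Consequently

$$\sum\chi(x^t)\le C_2(1+N\eta^2)$$

for some $C_2\ge1$ that depends only on $\rho$.

Take $N=\lceil8C_2\varepsilon^{-2}\rceil$ and $\eta=\min\big(\varepsilon/\sqrt{8C_2},(1-\rho)/2\big)$. The mean of $\chi(x^t)$ is then at most $\varepsilon^2/4$, so at least half of the iterates are $\varepsilon$-stationary.

Steps 1 and 5 call each discipline $(k+1)N$ times. If $\kappa\le\varepsilon/\sqrt{8C_2}$, we omit the refreshes, and the same conclusion holds. Otherwise $\kappa N\ge1$, so there are at most $N/\tau+1\le2\kappa N$ refreshes. By Proposition 3.1, each calls discipline $i$ at most $2(k+1)c_i$ times. $\square$

### 3.3 A variant for a closed MDA

Sometimes the disciplines cannot be probed separately, and only the coupled analysis can be perturbed. The cuts still bound the number of directions needed. The following is an analogue of Jacobian compression [5] that applies even when $\Psi'$ is dense and has full rank.

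**Proposition 3.2.** Let $x$ be fixed, and let $\Omega$ be a standard Gaussian matrix with $n$ rows and $\max_ic_i$ columns. Almost surely, $\Psi'(x)$ is determined by $P(x,\Psi(x))$ and the directional derivatives $\Psi'(x)\Omega$. More precisely, $S(J)=\Psi'(x)$ for every model $J$ that agrees with $P(x,\Psi(x))$ outside the blocks $O_i\times U_i$ and satisfies $JZ(x)\Omega=\Psi'(x)\Omega$.

*Proof.* The model $J_*(x)$ meets these conditions. Let $J$ be any model that does. By Proposition 2.1, $Z(x)_{U_i}$ has rank at most $c_i$, so almost surely it has the same range as $(Z(x)\Omega)_{U_i}$. The block $O_i\times U_i$ of $J-J_*(x)$ vanishes on the latter range. Thus $(J-J_*(x))Z(x)=0$, and (2) concludes the proof. $\square$

## 4 Lower bound for all architectures

The second half of the main result is as follows.

**Theorem 4.1.** There is an absolute constant $C_*$ with the following property. Fix a coupling graph with $p$ disciplines, a discipline $i$, and numbers $\rho\in(0,1)$ and $\kappa\in(0,1]$. Assume that

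$$0<\varepsilon\le\rho^{p+1}\kappa/C_*\qquad\text{and}\qquad d_i\ge C_*\varepsilon^{-4}\log(1/\varepsilon).$$

Suppose that an architecture makes at most $N$ calls to discipline $i$, and that on every admissible problem it returns an $\varepsilon$-stationary design with probability at least $1/2$. Then

$$N\ge\frac{\rho^{2p+2}}{C_*}\,(1+\kappa c_i)\,\varepsilon^{-2}.$$

This holds even for unconstrained problems in which all other disciplines are known linear maps.

The proof first builds a hard discipline and then routes the design variables to it along disjoint paths.

### 4.1 A hard discipline

The hidden chain of coordinates and the compression of large queries are taken from Carmon et al. [3], and a related gate appears in [2]. The new feature is that each link of the chain opens only after a fresh direction has been found in one fixed undifferentiated space. That space is reused by all links, so its dimension $c$ may be arbitrarily small compared with the length of the chain.

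**Proposition 4.1.** There is an absolute constant $C_0\ge1$ with the following property. For all integers $T\ge1$, $c\ge0$ and $d\ge C_0T^2\log(2T(1+c))$, there is a random function $\Gamma(\xi,w)$ on $\mathbb R^d\times\mathbb R^c$ such that:

1. $\Gamma(0)=0$, $\inf\Gamma\ge-C_0T$, $|\nabla\Gamma|\le C_0\sqrt T$, $|\nabla_w\Gamma|\le C_0$, and $\nabla\Gamma$ is $C_0$-Lipschitz;
2. an algorithm that makes at most $(1+c)T/C_0$ queries to $(\Gamma,\nabla_\xi\Gamma)$ returns a point with $|\nabla\Gamma|<1/200$ with probability at most $1/3$.

*Proof.* Assume that $c\ge1$ until the end of the proof. Here $C$ denotes absolute constants.

*1st step: The chain.* Let $\beta$ be smooth, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$, with $0\le\beta'\le3$. In any dimension, put $\nu(w)=\sqrt{1+|w|^2}$ and $\pi(w)=w/\nu(w)$. Then $\nabla\nu=\pi$ and $\pi'=(I-\pi\pi^\top)/\nu$. Define

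$$b(u)=\min\{1,(2|u|-1)_+,(3-u)_+\},\qquad Q(u,\sigma)=\big(1-\beta(|u|/2)\big)\big(\sigma+(1+u)\beta(6\sigma)\big).$$

For $|\sigma|\le1$ we have $|Q|\le4$ and $|\partial_uQ|\le7$.

Let $v_1,\dots,v_T$ be independent uniform unit vectors of $\mathbb R^c$. For $a\in\mathbb R^T$, put $\mu_t=\sum_{s<t}(3-a_s)_+^2$ and $\sigma_t=v_t\cdot\pi(w)$. The chain is

$$G(a,w)=\nu(w)-25\sum_{t=1}^T\int_0^{a_t}b(u)\,du-\sum_{t=1}^T\big(1-\beta(\mu_t)\big)Q(a_t,\sigma_t).$$

The $t$-th term of the last sum vanishes, with its gradient, unless $t$ is the first index with $a_t<2$. Indeed, $Q$ vanishes if $a_t\ge2$, and $\mu_t>1$ if some earlier $a_s$ is below $2$.

Each of these terms has a bounded and Lipschitz gradient, with absolute constants, because $|\nabla\mu_t|=2\sqrt{\mu_t}\le2$ wherever $\mu_t\le1$. At any two points, at most two terms contribute to the gradients. It follows that $\nabla G$ is $C$-Lipschitz, $|\nabla G|\le C\sqrt T$, $|\nabla_wG|\le C$ and $G(0)-\inf G\le CT$.

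We also have $|\partial_{a_s}G|\le49$ everywhere. This derivative is $0$ for $a_s\ge3$ and is $-25$ for $a_s\le-2$. Hence

$$a\cdot\nabla_aG\ge-150\,T.\tag{9}$$

*2nd step: The gradient is large until the chain is finished.* We claim that $|\nabla G|\ge1/7$ whenever some $a_t<2$. Let $t$ be the first such index, and write $\sigma=\sigma_t$.

For $s<t$ we have $b(a_s)=(3-a_s)_+$. The last sum contributes at most $2\cdot3\cdot4\,(3-a_s)_+$ to $|\partial_{a_s}G|$. So $|\partial_{a_s}G|\ge(3-a_s)_+$, and $|\nabla G|^2\ge\mu_t$. This proves the claim if $\mu_t>1/2$.

Suppose now that $\mu_t\le1/2$, so that $\partial_{a_t}G=-25b(a_t)-\partial_uQ(a_t,\sigma)$. There are three cases.

- If $|a_t|\ge1$, then $b(a_t)=1$ and $|\partial_{a_t}G|\ge18$.
- If $|a_t|<1$ and $\sigma\ge1/6$, then $\partial_{a_t}G\le-1$.
- If $|a_t|<1$ and $\sigma<1/6$, put $\vartheta=1+6(1+a_t)\beta'(6\sigma)$. Then $\vartheta\ge1$, $\vartheta\sigma\le7$, and $\nabla_wG=\pi-\vartheta(v_t-\sigma\pi)/\nu$.

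In the third case, if $\nu\ge3$, then

$$\pi\cdot\nabla_wG=1-\nu^{-2}-\vartheta\sigma\nu^{-3}\ge17/27.$$

If instead $\nu\le3$, then

$$v_t\cdot\nabla_wG\le\sigma-(1-\sigma^2)/3\le-17/108.$$

Since $|\pi|\le1$ and $|v_t|=1$, the claim follows.

*3rd step: Hiding the coordinates.* Let $V=[V_1,\dots,V_T]$ be a uniform orthonormal frame of $\mathbb R^d$, independent of the $v_t$. Put $R=10^5T$ and $a(\xi)=R\,V^\top\pi(\xi/R)$, and define

$$\Gamma(\xi,w)=G(a(\xi),w)+\frac R{100}\big(\nu(\xi/R)-1\big)-1.$$

The derivative of $a(\xi)$ is bounded by $1$ and is $(C/R)$-Lipschitz. Item 1 therefore follows from the first step.

We claim that

$$a_T(\xi)<2\quad\Longrightarrow\quad|\nabla\Gamma(\xi,w)|\ge1/200.\tag{10}$$

If $|\xi|\le R$, the singular values of $\pi'(\xi/R)$ are at least $2^{-3/2}$. The second step then gives $|\nabla\Gamma|\ge2^{-3/2}/7-1/100>1/200$. If $|\xi|>R$, we use $a'(\xi)\xi=a(\xi)/\nu(\xi/R)^2$ and (9) to get

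$$\frac{\xi}{|\xi|}\cdot\nabla_\xi\Gamma\ge\frac1{100\sqrt2}-\frac{150T}R>\frac1{200}.$$

*4th step: An ideal run.* By conditioning on its random seed, we may assume that the algorithm is deterministic. Let $n_0=\lfloor c/1152\rfloor$. Since $n_0+1\ge(1+c)/1152$, it suffices to treat $N\le(n_0+1)T/2$ queries.

We define an *ideal run* with a counter $j$, initially $0$. Consider a query $(\xi,w)$ made while $j<T$.

- The number $\sigma_{j+1}$ is disclosed. If $\sigma_{j+1}>1/12$, then $V_{j+1}$ and $v_{j+1}$ are also disclosed, and $j$ increases by one after the query.
- The answer is computed from $\Gamma$ with three changes. The integrals of index greater than $j$ are deleted. The terms of the last sum of index greater than $j+1$ are deleted. Finally, $Q(a_{j+1},\sigma_{j+1})$ is replaced by $\sigma_{j+1}+(1+a_{j+1})\beta(6\sigma_{j+1})$.

Once $j=T$, the answers are exact. Because $\beta(6\sigma)=0$ for $\sigma\le1/12$, every ideal answer is a function of disclosed data.

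Call a query, or the output, *tame* if $|a_s(\xi)|<1/2$ for all $s>j$. At a tame query, the three changes have no effect near the query point. Hence the ideal and true runs coincide if all ideal queries are tame.

Given the past of the ideal run, each $V_s$ with $s>j$ is uniform on the unit sphere orthogonal to $V_1,\dots,V_j$. The standard bound on spherical caps shows that $|a_s|\ge1/2$ has probability at most $2\exp(-(d-T)/(8R^2))$. We take a union bound over $T(N+1)$ events. For $C_0$ large, all queries and the output are tame with probability at least $11/12$.

*5th step: Most links are slow to open.* Stage $t$ consists of the ideal queries made while $j=t-1$. Call it *short* if it is completed within $n_0$ queries.

Condition on $V$ and on $v_1,\dots,v_{t-1}$. Then $v_t$ is uniform, and during stage $t$ the algorithm learns only inner products of $v_t$ with vectors $\pi(w)$ of norm at most $1$. Orthonormalize the first $n_0$ of these vectors in order. If necessary, complete them with arbitrary vectors chosen from the past. This gives $e_1,\dots,e_{n_0}$, where each $e_l$ depends only on the numbers $v_t\cdot e_{l'}$ with $l'<l$.

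By rotation invariance and induction, the vector $(v_t\cdot e_l)_l$ has the law of the first $n_0$ coordinates of $v_t$. Its expected squared norm is therefore $n_0/c$. The stage can be short only if this norm exceeds $1/12$, which has probability at most $144n_0/c\le1/8$.

To reach $j=T$ within $N$ queries, at least $T/2$ stages must be short. By Markov's inequality, this has probability at most $1/4$. So, with probability at least $1-\frac14-\frac1{12}=\frac23$, the two runs coincide, the final counter is below $T$, and the output is tame. In that event (10) applies, which proves item 2.

If $c=0$, use one of the $d$ coordinates as a scalar $w$, and take $v_t=1$ for all $t$. The ideal answers, including their derivative in $w$, are again functions of disclosed data. Each stage takes at least one query, so the argument holds with $n_0=0$. $\square$

### 4.2 Routing the design variables

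*Proof of Theorem 4.1.*

*1st step: Choosing the paths.* By Theorem 2.1, there is a linked subset of $U_i$ of size $\lfloor c_i/2\rfloor$, and it extends to a linked subset of $I_i$ of size $d_i$. Call the first $\lfloor c_i/2\rfloor$ endpoints *blind* and the others *visible*.

A path that visits some $O_j$ twice can be shortened without changing its ends. We may therefore assume that each path has length at most $p$. Fix an output $o\in O_i$, and discard the path through $o$ if there is one. There remain $c$ blind and $d$ visible endpoints, with

$$1+c\ge(1+c_i)/4,\qquad d\ge d_i/2-1.$$

We treat two cases together. In the first, $\lambda=\kappa$. In the second, $\lambda=1$ and all endpoints are declared visible, so that $c=0$.

*2nd step: The problem.* Put

$$\gamma=\rho^p,\qquad r=\frac{400C_0\varepsilon}{\gamma\lambda},\qquad T=\Big\lfloor\frac{\rho^2}{\lambda r^2}\Big\rfloor.$$

For $C_*$ large, the assumptions give $r\le\rho$ and $1\le T\le\varepsilon^{-2}$. Since $c\le d_i$, they also give the condition on $d$ in Proposition 4.1. Let

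$$h(\zeta)=\frac{\lambda r^2}{C_0}\,\Gamma(\zeta/r),$$

where the block $w$ corresponds to the blind endpoints. Then $h(0)=0$, $h\ge-1$, $|\nabla h|\le\rho$, $|\nabla_wh|\le\lambda$, and $\nabla h$ is $\lambda$-Lipschitz.

Define $\Phi$ as follows.

- Along each remaining path, every variable after the first equals $\rho$ times its predecessor.
- The output $o$ equals $h(\zeta)$. The component of $\zeta$ attached to a path of length $l$ is $\rho^{p-l}$ times the endpoint of that path.
- All other outputs are zero.

The copying rows of $\Phi'$ use distinct columns, none of which is an endpoint. Row $o$ uses only endpoints. Thus $\|\Phi'\|\le\rho$, and $\Phi'$ is 1-Lipschitz.

Let $P$ equal $\Phi'$, except that the entries of row $o$ at the blind endpoints are set to zero. Then $M$ is bounded by $\kappa$ and is $\kappa$-Lipschitz in both cases. With $\omega=y_o$, $\mathcal X=\mathbb R^n$ and $z^0=0$, the problem is admissible.

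*3rd step: Conclusion.* At equilibrium $\zeta=\gamma\tilde x$, where $\tilde x$ collects the starting variables of the paths. Hence $F(x)=h(\gamma\tilde x)$ and

$$|\nabla F(x)|=400\,\varepsilon\,|\nabla\Gamma(\gamma\tilde x/r)|.$$

An $\varepsilon$-stationary design therefore gives a point with $|\nabla\Gamma|<1/200$. A call to discipline $i$ is simulated by one query to $(\Gamma,\nabla_\xi\Gamma)$, and other calls need no query. By Proposition 4.1,

$$N>\frac{(1+c)T}{C_0}\ge\frac{(1+c)\,\lambda\,\rho^{2p+2}}{2\cdot400^2\,C_0^3\,\varepsilon^2}.$$

In the first case $(1+c)\lambda\ge\kappa c_i/4$, and in the second $(1+c)\lambda=1$. Averaging the two bounds proves the theorem. $\square$

**Discussion on the complexity result.** Fix $\rho$ and $p$, and suppose that every discipline satisfies the assumptions of Theorem 4.1. If a call to discipline $i$ costs $t_i$, the optimal worst-case total cost is of order $\varepsilon^{-2}\sum_it_i(1+\kappa c_i)$. MDF-SR attains it without knowing the $t_i$. There is thus no trade-off between disciplines: an expensive code cannot be spared by calling the others more often.

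The two theorems also quantify the effect of small cross-terms. The missing Jacobian can be ignored as long as $\varepsilon$ is above a constant multiple of $\kappa$. Below a smaller multiple of $\kappa$, it raises the cost by more than a constant factor exactly when $\kappa c_i$ is large.

Some assumption on $d_i$ is unavoidable, since a discipline reached by very few variables can be tabulated (see Section 5.2). The exponent $4$ in that assumption has not been optimized, and neither has the dependence of the bounds on $\rho$ and $p$.

## 5 Application

### 5.1 Cut numbers of two coupling graphs

**Many local variables.** In the setting of [6], $U_i$ consists of the shared variables and the couplings read by discipline $i$. Suppose that every discipline has at least as many private local variables as it writes couplings. Then $U_i$ is linked, so $c_i=|U_i|$. The upper bound does not depend on the number of local variables, which supports the motivation given in [6].

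The size of the interface, however, cannot be avoided. The scalable Sellar problem of [6], with couplings of size $n'$ and viewed as two dense blocks, has $c_i=n'+2$. By Theorem 4.1, a cost independent of $n'$ cannot be guaranteed from this graph alone at fixed $\kappa$ and small $\varepsilon$.

**Wide fields with a narrow passage.** Consider the following aerostructural loop.

- The structure reads $n_1$ sizing variables and $r$ generalized forces, and it writes $r$ modal amplitudes.
- A mesh tool reads these amplitudes and $n_2$ shape variables, and it writes a mesh of size $m'$.
- A flow solver maps the mesh to a pressure field of size $m'$.
- A last code maps the pressure field to the forces.

Only the sizing variables are differentiated. If $n_1\ge r$ and $m'\ge r+n_2$, the cut numbers are $r$ for the structure and $r+n_2$ for the other three codes. Differencing the MDA costs a factor $n_1+n_2$, and differencing the flow solver costs a factor $m'$. Both can exceed the cut by an arbitrary amount.

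### 5.2 Global optimization

When the graph is fixed and $\varepsilon\to0$, a cut also governs global optimization. This time it appears in the exponent.

**Theorem 5.1.** Fix $\rho$, $\kappa$ and a coupling graph with all $d_i\ge1$, and let $\mathcal X=[0,1]^n$. One deterministic architecture finds a design with $F\le\min_{\mathcal X}F+\varepsilon$ on every admissible problem, using $O(\varepsilon^{-d_i/2})$ calls to each discipline $i$. For each $i$, any architecture that does so with probability at least $1/2$ needs $\Omega(\varepsilon^{-d_i/2})$ calls to discipline $i$, even if $M=0$. The constants depend on $\rho$ and on the graph.

*Proof.* *1st step: Upper bound.* Let $\mathcal R_i$ be the set of inputs of discipline $i$ at the equilibria with $x\in\mathcal X$. By Proposition 2.1, $\mathcal R_i$ is a Lipschitz image of a bounded subset of $\mathbb R^{d_i}$. It is therefore covered by $O(\varepsilon^{-d_i/2})$ balls of radius $\sqrt\varepsilon$.

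Take a grid of $\mathcal X$ of mesh at most $\varepsilon$, and visit all its nodes by moves between neighbors. At the first node, $O(\log(1/\varepsilon))$ sweeps solve the MDA to accuracy $\varepsilon$.

At each later node, perform one sweep in which $\phi_i(u)$ is replaced by an affine expansion around a stored center within distance $\sqrt\varepsilon$ of $u$. If there is no such center, store $u$ as a new one. Its Jacobian is estimated with step $\sqrt\varepsilon$, at the price of $1+|U_i|$ calls.

Each expansion has error $O(\varepsilon)$ where it is used. The MDA error thus obeys $e^+\le\rho e+O(\varepsilon)$, and it remains $O(\varepsilon)$. The centers are $\sqrt\varepsilon$-separated and lie within $O(\varepsilon)$ of $\mathcal R_i$, so there are $O(\varepsilon^{-d_i/2})$ of them. The node with the best estimated objective is $O(\varepsilon)$-optimal. Rescaling $\varepsilon$ gives the upper bound.

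*2nd step: Lower bound.* Take $d_i$ disjoint paths from the design variables to $I_i$, and stop each at its first vertex in $I_i$. These paths avoid $O_i$. Use the routing of Section 4.2, with $P=\Phi'$ and

$$h(\zeta)=-2\varepsilon\big(1-\beta(|\zeta-\zeta_0|^2/r^2)\big).$$

Here $r$ is a large constant multiple of $\sqrt\varepsilon$. The problem is admissible for small $\varepsilon$.

The cube $[0,\gamma]^{d_i}$ contains $N_0=\Omega(\varepsilon^{-d_i/2})$ disjoint balls of radius $r$. Draw $\zeta_0$ uniformly among their centers. Calls outside the chosen ball receive the same answers as for $h=0$, and an $\varepsilon$-optimal design must correspond to a point of that ball. With $N$ calls, the probability of success is therefore at most $(N+1)/N_0$. $\square$

## 6 Conclusion

For contractive MDO problems with bounded Lipschitz Jacobians, the worst-case cost of a missing coupled adjoint can be read from the coupling graph. In high dimension and for $\varepsilon$ small compared with $\kappa$, it is the factor $1+\kappa c_i$ on the number of calls to discipline $i$, up to constants that depend on $\rho$ and $p$. The minimum cut bounds the work of MDF-SR. The maximum flow carries a hard instance to the discipline and defeats every architecture. For global optimization on a fixed graph, the cut $d_i$ gives the exponent.

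Several questions remain. The sharp dependence on $\rho$ as $\rho\to1$ is not determined here, nor is the cost of stationarity when $d_i$ is below the threshold of Theorem 4.1. The analysis assumes noise-free calls and ignores the cost of the semidefinite fit. The practical performance of MDF-SR has not been tested.
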